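\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\csq}{c_{\mathrm{sq}}}
\newcommand{\cip}{c_{\mathrm{ip}}}

\title{Finite Convergence of the Moment Sum-of-Squares Hierarchy for the Continuous Gromov-Wasserstein Problem}
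\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) problem is a non-convex quadratic program over the couplings of two probability measures. Tran, Nguyen and Soh introduced a moment sum-of-squares (SOS) hierarchy for continuous measures, and showed that its values tend to the GW value as the level tends to infinity.

We prove that the hierarchy is \emph{exact at a finite level} whenever the data are smooth and the optimal couplings are diffeomorphisms satisfying strict complementarity. No second-order condition is imposed on the objective, and the minimizers need not be isolated. The result holds for objectives that are polynomials of any degree in the coupling, and it fails without strict complementarity. We obtain finite convergence with no hypothesis on the minimizers in three cases: the inner product GW problem between any two smooth positive densities on smooth uniformly convex bodies in $\RR^d$; the quadratic GW distance between any two shapes near a given smooth shape; and the quadratic GW distance from a Euclidean measure to the interior points of a geodesic joining it to another, at a level that does not depend on the number of atoms. For arbitrary bounded densities with compact support, the inner product hierarchy has error $\exp(-\Omega(\sqrt r))$ at level $r$. Finally, under the hypotheses of the main theorem, one fixed level applied to samples estimates the true GW value at the rate known for the exact plug-in estimator.
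\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability distributions through the cheapest way of coupling them. Much of its theory, and most of its algorithms, rest on the fact that it is a linear program. The Gromov-Wasserstein (GW) problem \cite{Mem11,Stu23} applies when there is no cost for moving between the two spaces, and compares distances within each space instead. For metric measure spaces $(\cX,d_\cX,\mu)$ and $(\cY,d_\cY,\nu)$ one sets
\begin{equation*}
\GW_{p,q}(\mu,\nu)^p := \min_{\pi\in\Pi(\mu,\nu)} \iint |d_\cX(x,x')^q-d_\cY(y,y')^q|^p \, d\pi(x,y)\,d\pi(x',y'),
\end{equation*}
where $\Pi(\mu,\nu)$ is the set of couplings. Linearity is lost: the problem is non-convex, and its discrete version is NP-hard (see, for instance, \cite{Soh26}).

We work with a more general formulation. Let $\cX\subset\RR^a$ and $\cY\subset\RR^b$ be compact, let $\cZ:=\cX\times\cY$, and let $c$ be a symmetric function on $\cZ^m$, where $m\ge2$. Consider
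\begin{equation}\label{eq:gw}
\gw(\mu,\nu) := \min_{\pi\in\Pi(\mu,\nu)} F(\pi), \qquad F(\pi):=\int_{\cZ^m} c \, d\pi^{\otimes m}.
\end{equation}
Our main examples have $m=2$. They are the \emph{quadratic} and the \emph{inner product} costs
\begin{equation*}
\csq := \big(|x-x'|^2-|y-y'|^2\big)^2, \qquad \cip := \big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2 .
\end{equation*}
The first gives $\gw=\GW_{2,2}^2$.

\subsection{The Continuous Moment-SOS hierarchy}

Following the discrete constructions in \cite{CNKS24,TNS25a}, Tran, Nguyen and Soh \cite{TNS25b} relax \eqref{eq:gw} by replacing the product $\pi^{\otimes n}$ with a probability measure $\bP$ on $\cZ^n$. Write $z_i=(x_i,y_i)$ for the coordinates. The first two constraints are linear:
\begin{gather}
\bP \text{ is invariant under permutations of } z_1,\dots,z_n, \tag{Sym}\label{eq:sym}\\
\bP|_{\cX\times\cZ^{n-1}}=\mu\otimes\bP|_{\cZ^{n-1}}, \qquad \bP|_{\cY\times\cZ^{n-1}}=\nu\otimes\bP|_{\cZ^{n-1}}. \tag{Mar}\label{eq:mar}
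\end{gather}
Here a bar denotes a marginal. We let $\cL_n$ be the set of probability measures satisfying these two constraints, and for $n\geq m$ we define
\begin{equation*}
\lp_n(\mu,\nu):=\inf_{\bP\in\cL_n}\int c(z_1,\dots,z_m)\,d\bP .
\end{equation*}
The $r$-th level $\gw^{(r)}(\mu,\nu)$ of the moment-SOS hierarchy is the same infimum with $n=2r$ and the further constraint
\begin{equation}\tag{PSD+}\label{eq:psd}
\int f(z_1,\dots,z_t)\,f(z_{t+1},\dots,z_{2t})\,g(z_{2t+1},\dots,z_{2r})\,d\bP\ge0
\end{equation}
for all $0\le t\le r$ and all bounded Borel $f$ and $g$ with $g\ge0$. The values $\lp_n$ are non-decreasing in $n$, and
\begin{equation}\label{eq:sandwich}
\lp_{2r}\le\gw^{(r)}\le\gw .
\end{equation}

For $m=2$, it is shown in \cite{TNS25b} that $\gw^{(r)}\to\gw$, that each level defines a pseudo-metric $\GW^{(r)}_{p,q}$, and that each level can be estimated from samples. The experiments in \cite{CNKS24} suggest something stronger than convergence, since on small discrete instances the first level is often exact. This leads to the question we study: \emph{does the continuous hierarchy terminate?} If it does, then an infinite-dimensional non-convex problem is equal to one convex problem over measures on a finite product.

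\subsection{Our contributions}

The derivative of $F$ at $\pi$ is the \emph{linearized cost}
\begin{equation*}
c_\pi(z):=m\int c(z,z_2,\dots,z_m)\,d\pi^{\otimes(m-1)} .
\end{equation*}
An optimal coupling $\pi$ of \eqref{eq:gw} solves the classical OT problem with cost $c_\pi$. We call $\pi$ \emph{regular} if it is induced by a diffeomorphism $T$, and if there are smooth Kantorovich potentials $\phi,\psi$ for this OT problem with
\begin{equation*}
c_\pi(x,y)-\phi(x)-\psi(y)\ge\lambda|y-Tx|^2 \qquad\text{for some }\lambda>0 .
\end{equation*}
This is the continuous form of strict complementarity. It involves only the first derivative of $F$.

Our main result, Theorem \ref{thm:main}, states that for smooth data the hierarchy is exact at a finite level if the optimal couplings are regular. At that level the relevant marginal of every optimal solution is a mixture of products of true optimal couplings. Moreover, the same level is exact for all nearby costs. Proposition \ref{prop:counter} shows that the displayed inequality cannot be dropped, even when the identity map is the only minimizer.

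In Section \ref{sec:euclid} we give four results that make no assumption on the minimizers.
\begin{enumerate}
\item For $\cip$, the hierarchy terminates for \emph{every} pair of smooth positive densities on smooth uniformly convex bodies in $\RR^d$ (Theorem \ref{thm:ip}).
\item Every smooth shape has a neighbourhood on which $\GW^{(r)}_{2,2}$ and $\GW_{2,2}$ coincide, for one value of $r$ (Theorem \ref{thm:local}).
\item Along a geodesic $(\alpha_t)$ between compactly supported Euclidean measures, the level $C/(1-t)$ computes $\GW_{2,2}(\alpha_t,\alpha_0)$ exactly. No smoothness is needed, and $C$ does not depend on the number of atoms (Theorem \ref{thm:geodesic}).
\item For arbitrary bounded densities with compact support, the error at level $r$ is $\exp(-\Omega(\sqrt r))$ for $\cip$. The same holds for $\csq$ if the dimensions differ by at least two and a mild positivity condition is met (Theorem \ref{thm:rough}).
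\end{enumerate}
In Section \ref{sec:sample} we show that, for regular problems, a fixed level applied to samples estimates $\gw$ itself, and we give the rate.

These results bear on both questions left open in \cite{TNS25b}. The first asks about objectives that depend polynomially on a distribution, and our main theorem covers such objectives over couplings in every degree. The second asks which notion of positive semidefiniteness is the right one for measures. Our proofs of exactness use only \eqref{eq:sym} and \eqref{eq:mar}. For regular problems, all valid notions therefore give the same value from some level on.

{\bf The idea of the proof.} Conditioning $\bP$ on some of its coordinates produces a random true coupling. The loss in this rounding is at most $1/k$ times the variance of any unbiased estimator of the features of that coupling, where $k$ is proportional to the level. The naive estimator has constant variance, and gives an error of order $1/k$. We build an estimator whose variance is at most a constant times the suboptimality of \emph{the rounded coupling itself}. For large $k$ this suboptimality absorbs the loss, and no error remains. The estimator reads a fixed number of coordinates, fits a transport map to them, and uses that map as a control variate.

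{\bf Related work.} For polynomial optimization in finite dimensions, Nie \cite{Nie14} proves finite convergence of the Lasserre hierarchy \cite{Las01} under a constraint qualification, strict complementarity and second-order sufficiency. These conditions force the minimizers to be isolated. Other results rely on a form of convexity; see \cite{DL26}. Neither kind applies to \eqref{eq:gw}, and applying Nie's theorem to a discretization gives a level that depends on the discretization. Zeiss et al.\ \cite{ZKSP26} prove the rate $O(n^{-1/2})$ for symmetric extension hierarchies over finite-dimensional convex bodies. For the continuous GW problem, Mula and Nouy \cite{MN22} study a different moment method, and Hur, Khoo and Wang \cite{HKW26} give a hierarchy of distance profile bounds with rate $O(k^{-1/2})$. We know of no earlier finite convergence theorem for the continuous hierarchy.

Several ingredients are borrowed. Rounding by conditioning is developed in \cite{BRS11,RT12,BH17}. Control variates whose variance is bounded by the suboptimality are familiar from stochastic optimization \cite{JZ13}. One step in Section \ref{sec:regular} is the classical analysis of the conditional gradient method on strongly convex sets \cite{LP66}. The facts we need from the regularity theory of OT are credited where they are used.

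\subsection{Notation and Outline}

We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $W_2$ for the quadratic Wasserstein distance. A function on a compact subset of Euclidean space is smooth, or $C^K$, if it has such an extension, and its $C^K$ norm is the infimum over extensions. All costs $c$ are symmetric and smooth. The letter $C$ denotes a positive constant that may change between occurrences. We abbreviate $\Pi:=\Pi(\mu,\nu)=\cL_1$, and we write
\begin{equation*}
\cE(\pi):=F(\pi)-\gw\ge0
\end{equation*}
for the suboptimality of $\pi\in\Pi$. For $\bP\in\cL_n$, we let $\pi_\bP\in\Pi$ be the law of $z_1$.

Section \ref{sec:rounding} contains the rounding argument, and Section \ref{sec:criterion} turns it into a criterion for exactness. We prove the main theorem in Section \ref{sec:regular}, treat the Euclidean costs in Section \ref{sec:euclid}, and discuss sampling in Section \ref{sec:sample}.

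\section{From Relaxed Solutions to Couplings}\label{sec:rounding}

We first express $F$ as a polynomial on a Hilbert space.

\begin{lemma}\label{lem:features}
There are an integer $K$, a constant $C$, and a $1$-Lipschitz map $\xi$ from $\RR^{a+b}$ to the unit ball of a separable Hilbert space $H$, depending only on $a,b,m$ and a ball containing $\cZ$, with the following property. For every cost $c$ there is a symmetric $m$-linear form $Q$ on $H$ such that $c(z_1,\dots,z_m)=Q(\xi(z_1),\dots,\xi(z_m))$ on $\cZ^m$, and
\begin{equation*}
\|Q\|\le C\|c\|_{C^K},\qquad \|Q(\xi(\cdot),u_2,\dots,u_m)\|_{C^5}\le C\|c\|_{C^K}|u_2|\cdots|u_m| .
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:features}]
Let $D=a+b$. After multiplying by a cutoff, we may regard $c$ as a symmetric function on the $m$-th power of a large $D$-dimensional torus. Let $(e_j)_{j\in\mathbb Z^D}$ be the real Fourier basis of this torus. Set $\omega_j=\kappa(1+|j|)^{-D-1}$ and $\xi=(\omega_je_j)_j\in\ell^2$. For small $\kappa$, the map $\xi$ is $1$-Lipschitz and bounded by one. Define
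\begin{equation*}
Q(u_1,\dots,u_m)=\sum_{j_1,\dots,j_m}\hat c_{j_1\dots j_m}\prod_{i=1}^m \frac{u_{i,j_i}}{\omega_{j_i}} .
\end{equation*}
The Fourier coefficients satisfy $|\hat c_{j_1\dots j_m}|\le C\|c\|_{C^K}(1+\max_i|j_i|)^{-K}$. For large $K$, both bounds follow from absolute convergence.
\end{proof}

Set $L:=\max(1,\|Q\|)$ and $s(\pi):=\int\xi\,d\pi$. Then $F(\pi)=Q(s(\pi),\dots,s(\pi))$ and $c_\pi=mQ(\xi(\cdot),s(\pi),\dots,s(\pi))$. Hence, for all probability measures $\pi,\pi'$ on $\cZ$,
\begin{align}
\|c_\pi-c_{\pi'}\|_{C^5}&\le C|s(\pi)-s(\pi')|, \label{eq:lipcost}\\
\Big|F(\pi')-F(\pi)-\int c_\pi\,d(\pi'-\pi)\Big|&\le C|s(\pi)-s(\pi')|^2 , \label{eq:taylor}
\end{align}
where $C$ now also depends on a bound for $\|c\|_{C^K}$.

We use two consequences of \eqref{eq:sym} and \eqref{eq:mar} throughout. Let $\bP\in\cL_n$, and let $I,J$ be disjoint sets of indices. First, the variables $(x_i)_{i\in I}$ are i.i.d.\ with law $\mu$ and are independent of $(z_j)_{j\in J}$. This follows by applying \eqref{eq:mar} one index at a time. Second, the conditional law of $(z_i)_{i\in I}$ given $(z_j)_{j\in J}$ lies in $\cL_{|I|}$ almost surely. Indeed, permutations of $I$ fix the conditioning variables, and each $x_i$, like each $y_i$, is independent of $(z_j)_{j\ne i}$.

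\begin{definition}
An \emph{estimator of size $N$} consists of bounded probability densities $w_1,\dots,w_N$ with respect to $\mu$, and a bounded Borel map $U:\cZ^N\to H$, such that
\begin{equation}\label{eq:unbiased}
\int U\,w\,d\bP=s(\pi_\bP)\quad\text{for all }\bP\in\cL_N,\qquad\text{where } w:=\prod_{i=1}^Nw_i(x_i).
\end{equation}
Its \emph{variance} at $\bP\in\cL_n$, $n\ge N$, is $\Var_\bP(U):=\int|U-s(\pi_\bP)|^2\,w\,d\bP$.
\end{definition}

Note that $w\bP$ is always a probability measure. The weights let us choose where in $\cX$ to look.

\begin{lemma}[Rounding]\label{lem:rounding}
Let $U$ be an estimator of size $N$ with $|U|\le R$, where $R\ge1$. Let $k\geq 1$ and $\bP\in\cL_n$ with $n\ge(m+1)kN$. Then there is a random $\bP'\in\cL_{n-kN}$ such that $\EE\,\bP'=\bP|_{\cZ^{n-kN}}$ and
\begin{equation}\label{eq:rounding}
\EE\,F(\pi_{\bP'})\le\int c\,d\bP+\frac{2m^2LR^{m-2}}{k}\,\EE\,\Var_{\bP'}(U).
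\end{equation}
Moreover, $\EE\,\Var_{\bP'}(U)\le\Var_\bP(U)$.
\end{lemma}

The variance in \eqref{eq:rounding} is evaluated \emph{after} the rounding. This is what will allow us to prove exactness.

\begin{proof}[Proof of Lemma \ref{lem:rounding}]
Form $(m+1)k$ disjoint blocks of $N$ coordinates each, and group them into batches $0,1,\dots,m$ of $k$ blocks each. Let $U_\beta$ and $w_\beta$ denote $U$ and $w$ evaluated on the block $\beta$. We take expectations with respect to the probability measure $(\prod_\beta w_\beta)\bP$, under which the blocks are exchangeable. When integrating a function that does not involve a block $\beta$, the weight $w_\beta$ may be omitted, by \eqref{eq:mar}.

Let $\bP'$ be the conditional law, under $\bP$, of the remaining coordinates given batch $0$. Then $\bP'\in\cL_{n-kN}$, and $\EE\,\bP'$ is the marginal of $\bP$. Under the weighted measure, the conditional law of any later block given batch $0$ is $w\bP'|_{\cZ^N}$. Put $\bar s:=s(\pi_{\bP'})$. For every block $\beta$ outside batch $0$, \eqref{eq:unbiased} gives
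\begin{equation*}
\EE[U_\beta\mid\text{batch }0]=\bar s,\qquad \EE|U_\beta-\bar s|^2=\EE\,\Var_{\bP'}(U)=:V .
\end{equation*}
The unconditional variance of $U_\beta$ is $\Var_\bP(U)$, and so $V\le\Var_\bP(U)$.

Let $S_j$ be the average of $U_\beta$ over batch $j$, and let $D_j:=S_j-\bar s$ for $j\ge1$. Conditional expectation is the best predictor, and $S_0$ is a function of batch $0$. Together with exchangeability, this gives
\begin{equation}\label{eq:batch}
\EE|D_j|^2\le\EE|S_j-S_0|^2=\frac1k\,\EE|U_\beta-U_{\beta'}|^2\le\frac{4V}{k}.
\end{equation}
The equality holds for any two distinct blocks $\beta,\beta'$. For the last inequality we choose both outside batch $0$.

Next, take one block $\beta_j$ from each batch $j=1,\dots,m$. Then
\begin{equation*}
\EE\,Q(U_{\beta_1},\dots,U_{\beta_m})=\int Q(w_{\beta_1}U_{\beta_1},\dots,w_{\beta_m}U_{\beta_m})\,d\bP=\int c\,d\bP .
\end{equation*}
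To see the second equality, condition on the coordinates outside $\beta_1$. By \eqref{eq:unbiased}, we may replace $w_{\beta_1}U_{\beta_1}$ with $\xi$ evaluated at the first coordinate of $\beta_1$. We then do the same for the other blocks in turn. Averaging over the choice of blocks yields $\EE\,Q(S_1,\dots,S_m)=\int c\,d\bP$.

Finally, telescoping twice gives
\begin{equation*}
\Big|Q(S_1,\dots,S_m)-Q(\bar s,\dots,\bar s)-\sum_{j=1}^mQ(D_j,\bar s,\dots,\bar s)\Big|\le LR^{m-2}\sum_{i<j}|D_i||D_j| .
\end{equation*}
The sum on the left has conditional mean zero, and $Q(\bar s,\dots,\bar s)=F(\pi_{\bP'})$. Taking expectations and using \eqref{eq:batch} proves \eqref{eq:rounding}.
\end{proof}

\section{A Criterion for Finite Convergence}\label{sec:criterion}

The criterion has two conditions. Nearly optimal couplings must lie close to maps, and these maps must be determined by finitely many of their values. The parameter $\varepsilon$ is needed only in Section \ref{sec:sample}.

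\begin{proposition}\label{prop:criterion}
Let $\varepsilon\ge0$ and $\gamma,\Lambda\ge1$, and set $e(\pi):=\gamma(\cE(\pi)+\varepsilon)$. Let $A_1,\dots,A_N\subset\cX$ be Borel sets with $\mu(A_i)\ge1/\Lambda$. Suppose that each $\pi\in\Pi$ is assigned a continuous map $T_\pi:\cX\to\RR^b$ so that
\begin{gather}
\int|y-T_\pi x|^2\,d\pi\le e(\pi), \tag{Fit}\label{eq:fit}\\
\|T_\pi-T_{\pi'}\|_\infty\le\Lambda\Big(\sum_{i=1}^N|T_\pi x_i-T_{\pi'}x_i|+\sqrt{e(\pi)}+\sqrt{e(\pi')}\Big) \tag{Det}\label{eq:det}
\end{gather}
for all $\pi,\pi'\in\Pi$ and all $x_i\in A_i$. Then
\begin{equation*}
\lp_n\ge\gw-\varepsilon\qquad\text{for all } n\ge C\gamma L,
\end{equation*}
where $C$ depends only on $m,b,N,\Lambda$. If $\varepsilon=0$ and $\bP\in\cL_n$ is optimal for such an $n$, then $\bP|_{\cZ^m}$ is a mixture of measures $\pi^{\otimes m}$ with $\pi$ optimal in \eqref{eq:gw}.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:criterion}]
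[Fitting a map]: Given $z_1,\dots,z_N$ with $x_i\in A_i$, define
\begin{equation*}
\rho_\pi:=\Lambda\Big(\sum_{i=1}^N|y_i-T_\pi x_i|+\sqrt{e(\pi)}\Big).
\end{equation*}
By \eqref{eq:det}, we have $\|T_\pi-T_{\pi'}\|_\infty\le\rho_\pi+\rho_{\pi'}$. Define $\hat T:\cX\to\RR^b$ coordinatewise by $(\hat Tx)_j:=\inf_{\pi\in\Pi}[(T_\pi x)_j+\rho_\pi]$. Each coordinate of $\hat T-T_\pi$ then lies in $[-\rho_\pi,\rho_\pi]$, so that
\begin{equation}\label{eq:oracle}
\|\hat T-T_\pi\|_\infty\le\sqrt b\,\rho_\pi\qquad\text{for every }\pi\in\Pi .
\end{equation}
As an infimum of continuous functions, $(\hat Tx)_j$ is Borel in $(x,z_1,\dots,z_N)$. If some $x_i\notin A_i$, we set $\hat T=0$.

[The estimator]: We use coordinates $z_0,\dots,z_N$, the weights $w_0=1$ and $w_i=\mathbf 1_{A_i}/\mu(A_i)$, and
\begin{equation*}
U:=\xi(x_0,y_0)-\xi(x_0,\hat Tx_0)+\int\xi(x,\hat Tx)\,d\mu(x).
\end{equation*}
Clearly $|U|\le3$. Let $\bP\in\cL_{N+1}$ and $\pi=\pi_\bP$. Under $w\bP$, the variable $z_i$ has law $w_i\pi\le\Lambda\pi$, and $x_0$ has law $\mu$ and is independent of $(z_1,\dots,z_N)$. The last two terms of $U$ therefore cancel in expectation, and \eqref{eq:unbiased} holds.

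Let $u:=\int\xi(x,T_\pi x)\,d\mu$. By \eqref{eq:oracle}, we have $w\bP$-almost surely
\begin{equation*}
|U-u|\le|y_0-\hat Tx_0|+\|\hat T-T_\pi\|_\infty\le|y_0-T_\pi x_0|+2\sqrt b\,\rho_\pi .
\end{equation*}
We square, integrate, and apply \eqref{eq:fit} to each coordinate. This gives
\begin{equation}\label{eq:selfbound}
\Var_\bP(U)\le\int|U-u|^2\,w\,d\bP\le C\,e(\pi_\bP)\qquad\text{for all }\bP\in\cL_{N+1}.
\end{equation}

[Absorbing the loss]: Let $\bP\in\cL_n$ with $n\ge(m+1)k(N+1)$. Lemma \ref{lem:rounding}, together with \eqref{eq:selfbound} applied to $\bP'$, gives
\begin{equation*}
\EE\,\cE(\pi_{\bP'})\le\int c\,d\bP-\gw+\frac{C_1\gamma L}{k}\big(\EE\,\cE(\pi_{\bP'})+\varepsilon\big),
\end{equation*}
where $C_1$ depends only on $m,b,N,\Lambda$. With $k=\lceil2C_1\gamma L\rceil$, we obtain
\begin{equation*}
\int c\,d\bP\ge\gw+\tfrac12\EE\,\cE(\pi_{\bP'})-\tfrac12\varepsilon\ge\gw-\varepsilon .
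\end{equation*}

Suppose that $\varepsilon=0$ and $\bP$ is optimal. Then $\pi_{\bP'}$ is almost surely optimal, and by \eqref{eq:fit} it is concentrated on the graph of a map $T$. Under $\bP'$ the $x_i$ are i.i.d.\ and $y_i=Tx_i$, so $\bP'$ is a power of $\pi_{\bP'}$. Taking expectations proves the last claim.
\end{proof}

\section{Finite Convergence for Regular Problems}\label{sec:regular}

In this section, $\cX$ and $\cY$ are compact connected smooth submanifolds of the same dimension $d\ge1$, possibly with boundary. The measures $\mu$ and $\nu$ have smooth, strictly positive densities with respect to volume.

\subsection{Main result}

\begin{definition}
A smooth function $h$ on $\cZ$ is \emph{regular} if there are a smooth diffeomorphism $T:\cX\to\cY$ with $T_\#\mu=\nu$, smooth functions $\phi,\psi$, and $\lambda>0$, such that $g:=h(x,y)-\phi(x)-\psi(y)$ satisfies
\begin{equation}\label{eq:regular}
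g(x,Tx)=0,\qquad g(x,y)\ge\lambda|y-Tx|^2\qquad\text{for all }(x,y)\in\cZ .
\end{equation}
An optimal coupling $\pi$ of \eqref{eq:gw} is \emph{regular} if $c_\pi$ is regular.
\end{definition}

By \eqref{eq:regular}, $(\id,T)_\#\mu$ is the unique solution of the OT problem with cost $h$. In particular, a regular optimal coupling is induced by its map $T$.

\begin{theorem}\label{thm:main}
Suppose that every optimal coupling of \eqref{eq:gw} is regular. Then there is an integer $r_0$ such that
\begin{equation*}
\lp_{2r}(\mu,\nu)=\gw^{(r)}(\mu,\nu)=\gw(\mu,\nu)\qquad\text{for all } r\ge r_0 .
\end{equation*}
For every optimal solution $\bP$ of these relaxations, $\bP|_{\cZ^m}$ is a mixture of measures $\pi^{\otimes m}$ with $\pi$ optimal. Moreover, there is $\delta>0$ such that these conclusions hold, with the same $r_0$, for every cost $c'$ with $\|c'-c\|_{C^K}<\delta$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

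We need to know that regularity survives a perturbation of the linear cost. Results of this kind are known: see \cite{CF16}, and see \cite{PPT26} for an argument by the implicit function theorem. We prove the version that we use.

\begin{lemma}\label{lem:stability}
Let $h$ be regular. There are $\delta,C>0$ with the following property. For every $h'$ with $\|h'-h\|_{C^5}<\delta$, condition \eqref{eq:regular} holds for $h'$ with $\lambda=1/C$, with a $C^1$ diffeomorphism $T_{h'}$ that pushes $\mu$ to $\nu$, and with potentials of $C^2$ norm at most $C$. For any two such functions $h',h''$,
\begin{equation*}
\|T_{h'}\|_{C^1}\le C,\qquad\|T_{h'}-T_{h''}\|_{C^1}\le C\|h'-h''\|_{C^5}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
Identify $\cY$ with $\cX$ through $T$, and subtract the potentials. We may thus assume that $\nu=\mu$, that $h(x,x)=0$, and that $h(x,y)\ge\lambda|x-y|^2$. On the diagonal we have $dh=0$, and $G:=D^2_{xx}h=-D^2_{xy}h$ is uniformly positive definite. These facts hold in the interior, and extend to the boundary by continuity. Thus $G$ is a Riemannian metric on $\cX$.

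Write $\cX=\{\rho\le0\}$ inside a slightly larger $d$-manifold $\tilde\cX$ without boundary, where $\rho$ is a smooth defining function. Extend the density of $\mu$ smoothly to $\tilde\cX$, and extend costs by a bounded linear extension operator. If $\partial\cX$ is empty, we take $\tilde\cX=\cX$ and omit all boundary terms.

Fix $\alpha\in(0,1)$. For $(h',\phi)$ near $(h,0)$ in $C^5\times C^{2,\alpha}(\cX)$, the equation
\begin{equation}\label{eq:firstorder}
d_xh'(x,Sx)=d\phi(x)
\end{equation}
has a unique solution $S\in C^{1,\alpha}(\cX,\tilde\cX)$ near the identity, because $D^2_{xy}h$ is invertible on the diagonal. Composition is continuously differentiable as a map $C^4\times C^{1,\alpha}\to C^{1,\alpha}$, so $S$ depends in a $C^1$ manner on $(h',\phi)$. Its derivative at $(h,0)$ in the direction $\dot\phi$ is $-\nabla_G\dot\phi$. For $\phi$ of $\mu$-mean zero and $\kappa\in\RR$, consider the $C^1$ map
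\begin{equation*}
(h',\phi,\kappa)\longmapsto\Big(\log\frac{dS^*\mu}{d\mu}-\kappa,\ \rho\circ S|_{\partial\cX}\Big)\in C^{0,\alpha}(\cX)\times C^{1,\alpha}(\partial\cX),
\end{equation*}
where $S^*\mu$ is the pulled-back density. It vanishes at $(h,0,0)$, and its derivative there with respect to $(\phi,\kappa)$ is
\begin{equation*}
(\dot\phi,\dot\kappa)\longmapsto\big(-\mathrm{div}_\mu\nabla_G\dot\phi-\dot\kappa,\ -\langle\nabla_G\rho,\nabla_G\dot\phi\rangle_G\big).
\end{equation*}
This is the Neumann problem for a weighted Laplacian on a connected manifold. Its one compatibility condition determines $\dot\kappa$, so the derivative is an isomorphism by Schauder theory \cite[Chapter 6]{GT01}. The implicit function theorem gives a zero $(\phi,\kappa)$ that depends in a $C^1$ manner on $h'$.

The corresponding map $S$ is $C^1$-close to the identity and sends $\partial\cX$ into $\partial\cX$. It is therefore a diffeomorphism of $\cX$. Comparing total masses gives $\kappa=0$, so $S$ preserves $\mu$. We set $T_{h'}:=S$. After shrinking $\delta$, the two displayed bounds follow from the $C^1$ dependence.

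Define $\psi(y):=h'(S^{-1}y,y)-\phi(S^{-1}y)$. By \eqref{eq:firstorder}, $d\psi(y)=d_yh'(S^{-1}y,y)$, so $\psi$ is bounded in $C^2$. Fix $y$. The function $g(\cdot,y)=h'(\cdot,y)-\phi-\psi(y)$ and its differential vanish at $S^{-1}y$. As $\delta\to0$, this function tends to $h(\cdot,y)$ in $C^2$ and $S^{-1}y$ tends to $y$, uniformly in $y$. Hence $g(\cdot,y)$ is uniformly convex in a convex coordinate neighbourhood of $y$ of fixed size, and is bounded below by a positive constant outside it. It follows that $g(x,y)\ge|x-S^{-1}y|^2/C$. Since $S$ is Lipschitz, this proves \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We verify the hypotheses of Proposition \ref{prop:criterion} with $\varepsilon=0$.

[Choice of the maps]: The optimal couplings form a weakly compact set, and $s$ is continuous from the weak topology to $H$. By \eqref{eq:lipcost}, their linearized costs form a compact subset of $C^5$. Cover this subset by finitely many balls from Lemma \ref{lem:stability}, each taken with half of its radius, and let $\cN$ be the union. The map $T_h$ is unambiguous for $h\in\cN$, since it is the unique optimal map. The conclusions of the lemma hold on $\cN$ with a single constant. Indeed, two nearby costs lie in a common ball of full radius, and for two distant costs the Lipschitz bound follows from $\|T_h\|_{C^1}\le C$.

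By compactness, there is $\varepsilon_0>0$ such that $\cE(\pi)\le\varepsilon_0$ implies $c_\pi\in\cN$. We call such couplings \emph{good}. For good $\pi$ we set $T_\pi:=T_{c_\pi}$ and $\tau_\pi:=(\id,T_\pi)_\#\mu\in\Pi$. For every other $\pi$, we let $T_\pi$ be a constant map into $\cY$. If $\gamma\ge\mathrm{diam}(\cY)^2/\varepsilon_0$, then \eqref{eq:fit} and \eqref{eq:det} hold whenever a coupling involved is not good.

[\eqref{eq:fit}]: Let $\pi$ be good, and let $D:=\int|y-T_\pi x|^2\,d\pi$. By \eqref{eq:regular}, and since $\xi$ is $1$-Lipschitz,
\begin{equation*}
\int c_\pi\,d(\pi-\tau_\pi)\ge\lambda D,\qquad|s(\pi)-s(\tau_\pi)|^2\le D .
\end{equation*}
For $\theta\in[0,1]$, the estimate \eqref{eq:taylor} therefore gives
\begin{equation*}
\gw\le F\big((1-\theta)\pi+\theta\tau_\pi\big)\le F(\pi)-\theta\lambda D+C\theta^2D .
\end{equation*}
With $\theta=\min(1,\lambda/2C)$, we find $D\le2\cE(\pi)/(\theta\lambda)$. This is \eqref{eq:fit} for large $\gamma$.

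[\eqref{eq:det}]: Let $\pi,\pi'$ be good. The intrinsic and Euclidean distances on $\cX$ are comparable, so the $C^1$ norm controls the Lipschitz constant. By Lemma \ref{lem:stability} and \eqref{eq:lipcost},
\begin{equation}\label{eq:reverse}
\Lip(T_\pi-T_{\pi'})\le C_2|s(\pi)-s(\pi')|\le C_2\Big(\|T_\pi-T_{\pi'}\|_\infty+\sqrt{e(\pi)}+\sqrt{e(\pi')}\Big).
\end{equation}
For the second inequality, we pass from $s(\pi)$ to $s(\pi')$ through $s(\tau_\pi)$ and $s(\tau_{\pi'})$. Cover $\cX$ by non-empty relatively open sets $A_1,\dots,A_N$ of diameter at most $1/(2C_2)$. They have positive measure, and for any $x_i\in A_i$,
\begin{equation*}
\|T_\pi-T_{\pi'}\|_\infty\le\max_i|T_\pi x_i-T_{\pi'}x_i|+\frac1{2C_2}\Lip(T_\pi-T_{\pi'}).
\end{equation*}
Substituting \eqref{eq:reverse} and moving $\frac12\|T_\pi-T_{\pi'}\|_\infty$ to the left proves \eqref{eq:det}. Proposition \ref{prop:criterion} and \eqref{eq:sandwich} now give the result for $c$.

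[Nearby costs]: Let $\|c'-c\|_{C^K}<\delta$. A coupling that is $\varepsilon_0$-optimal for $c'$ is $(\varepsilon_0+2\delta)$-optimal for $c$, and $\|c'_\pi-c_\pi\|_{C^5}\le C\delta$. If $\varepsilon_0$ and $\delta$ are small, then $c'_\pi\in\cN$ for all such couplings. The argument above applies to $c'$, with constants that do not depend on $c'$.
\end{proof}

The inequality \eqref{eq:reverse} takes the place of a second-order condition. The set of minimizers may be large and degenerate, but on this set the sup norm of a difference controls its Lipschitz norm.

\subsection{The role of strict complementarity}

It is not enough for the optimal couplings to be diffeomorphisms. The following example transfers to our setting a known obstruction for copositive matrices \cite{LV23}.

\begin{proposition}\label{prop:counter}
Let $\mu=\nu$ be uniform on the circle $\RR/\mathbb Z$. There is a smooth cost with $m=2$ whose only optimal coupling is induced by the identity, and for which $\gw^{(r)}<\gw$ for every $r$.
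\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $A$ be a strictly copositive $5\times5$ matrix that is not the sum of a PSD matrix and an entrywise non-negative matrix. The Horn matrix \cite{HN63} plus a small multiple of the identity is an example. For $0\le j\le5$, let $\pi_j$ be the coupling $y=x+j/6$. Choose smooth functions $h_0,\dots,h_5\ge0$ on the circle such that $h_0$ vanishes exactly at the six points $j/6$, and $h_i(j/6)=\delta_{ij}$ for $i\ge1$. Define
\begin{equation*}
F(\pi):=u_0^2+\sum_{i,j=1}^5A_{ij}u_iu_j,\qquad u_i:=\int h_i(y-x)\,d\pi .
\end{equation*}
Then $F\ge0$, with equality only at $\pi_0$.

Let $\mathcal C$ be the convex cone generated by the forms $p^\alpha q(p)^2$ of degree $2r$ in $p=(p_0,\dots,p_5)$. It is closed, since the generators with integral one over the simplex form a compact set. We claim that
\begin{equation*}
f(p):=(p_0+\dots+p_5)^{2r-2}\sum_{i,j=1}^5A_{ij}p_ip_j
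\end{equation*}
is not in $\mathcal C$. Otherwise, write $f$ as a sum of generators and set $p_0=1$. The lowest-order homogeneous parts of the summands are non-negative on the orthant, so they cannot cancel. Thus $\sum A_{ij}p_ip_j$ is a sum of squares of linear forms and of non-negative multiples of monomials $p_ip_j$. This contradicts the choice of $A$.

Hence there is a linear functional $\chi$ with $\chi\ge0$ on $\mathcal C$ and $\chi(f)<0$. It is non-negative on all monomials and is not zero, so we may normalize $\chi((\sum_jp_j)^{2r})=1$. Define
\begin{equation*}
\bP:=\sum_{j_1,\dots,j_{2r}}\chi(p_{j_1}\cdots p_{j_{2r}})\,\pi_{j_1}\otimes\dots\otimes\pi_{j_{2r}}\in\cL_{2r}.
\end{equation*}
Each integral in \eqref{eq:psd} is the value of $\chi$ on a square times a form with non-negative coefficients. So $\bP$ is feasible, and $\gw^{(r)}\le\chi(f)<0=\gw$.
\end{proof}

\section{The Euclidean GW Problems}\label{sec:euclid}

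Let $M(\pi):=\int xy^\top d\pi$. When $c=\csq$, we translate $\mu$ and $\nu$ to have mean zero. Expanding the squares gives, for $\pi\in\Pi$,
\begin{equation}\label{eq:expand}
F(\pi)=\begin{cases}\mathrm{const}-2|M(\pi)|^2,&c=\cip,\\ \mathrm{const}-8|M(\pi)|^2-4\int|x|^2|y|^2\,d\pi,&c=\csq.\end{cases}
\end{equation}
We begin with a rank statement. Its proof is a recoupling along fibres; see \cite{DLV22,Ell26} for related arguments.

\begin{lemma}\label{lem:rank}
Let $\mu,\nu$ be compactly supported and absolutely continuous on $\RR^a,\RR^b$. Suppose that either
\begin{enumerate}
\item[(i)] $c=\cip$ and $a\ge b$; or
\item[(ii)] $c=\csq$, $a\ge b+2$, and the density of $\nu$ is positive in a neighbourhood of its mean.
\end{enumerate}
Then $M(\pi)$ has rank $b$ for every optimal coupling $\pi$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Let $M=M(\pi)$. If the rank is smaller than $b$, there are unit vectors $p,q$ with $M^\top p=0$ and $Mq=0$. In case (i), let $\bar x=M^\top x$ and $\bar y=My$. In case (ii), let $\bar x=(M^\top x,|x|)$ and $\bar y=(My,|y|)$.

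Under $\mu$, the conditional law of $x$ given $\bar x$ is absolutely continuous on a translate of $\ker M^\top$, or on a sphere of dimension at least two in such a translate. So the conditional law of $\langle p,x\rangle$ is almost surely not a point mass. Under $\nu$, the conditional law of $\langle q,y\rangle$ given $\bar y$ is, with positive probability, not a point mass. In case (ii) this holds because the reflection in $q^\perp$ preserves $\bar y$, and $\nu$ is equivalent to Lebesgue measure near the origin.

We build couplings $\pi_0,\pi_1\in\Pi$ as follows. Draw $(\bar x,\bar y)$ from its law under $\pi$, and then couple $\mu(\cdot\mid\bar x)$ with $\nu(\cdot\mid\bar y)$. For $\pi_0$ we do so independently. For $\pi_1$ we make $\langle p,x\rangle$ and $\langle q,y\rangle$ comonotone. Non-constant comonotone variables have positive covariance, so $p^\top M(\pi_1)q>p^\top M(\pi_0)q$.

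On the other hand, $x^\top My$ is a function of $(\bar x,\bar y)$, and in case (ii) so is $|x|^2|y|^2$. Hence $\langle M,M(\pi_i)\rangle=|M|^2$, which means $|M(\pi_i)|^2=|M|^2+|M(\pi_i)-M|^2$. By \eqref{eq:expand} and optimality, $M(\pi_0)=M=M(\pi_1)$. This is a contradiction.
\end{proof}

\subsection{The inner product cost}

\begin{theorem}\label{thm:ip}
Let $\cX,\cY\subset\RR^d$ be smooth, uniformly convex bodies, and let $\mu,\nu$ have smooth, strictly positive densities on them. Then all conclusions of Theorem \ref{thm:main} hold for $c=\cip$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:ip}]
Let $\pi$ be optimal. By Lemma \ref{lem:rank}, $M=M(\pi)$ is invertible, so $M_\#\nu$ has a smooth positive density on the smooth uniformly convex body $M\cY$. We use the theorem of Caffarelli and Urbas \cite{Caf96,Urb97}: between two such densities, the Brenier potential $\varphi$ is smooth up to the boundary, $D^2\varphi$ is positive definite, and $\nabla\varphi:\cX\to M\cY$ is a diffeomorphism. Consequently the conjugate $\varphi^*$ is smooth and uniformly convex on $M\cY$.

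Up to smooth functions of $x$ alone and of $y$ alone, $c_\pi(x,y)=-4\langle x,My\rangle$. With $T:=M^{-1}\nabla\varphi$, the function
\begin{equation*}
g(x,y)=4\big(\varphi(x)+\varphi^*(My)-\langle x,My\rangle\big)
\end{equation*}
is uniformly convex in $y$, and it vanishes together with its $y$-gradient at $y=Tx$. Thus \eqref{eq:regular} holds, and $\pi$ is regular.
\end{proof}

\subsection{Nearby shapes}

\begin{theorem}\label{thm:local}
Let $\cX\subset\RR^a$ be a compact connected smooth submanifold, possibly with boundary, and let $\mu$ have a smooth, strictly positive density on it. There are $r$ and $\delta>0$ such that
\begin{equation*}
\GW^{(r)}_{2,2}\big(\iota_\#\mu,\iota'_\#\mu\big)=\GW_{2,2}\big(\iota_\#\mu,\iota'_\#\mu\big)
\end{equation*}
for all smooth embeddings $\iota,\iota':\cX\to\RR^a$ within $C^K$-distance $\delta$ of the inclusion. Here all spaces carry the Euclidean distance.
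\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Take $(\cY,\nu)=(\cX,\mu)$ and $c=\csq$, so that $\gw=0$. Every optimal coupling $\pi$ is induced by a measure-preserving isometry $T$ of $\cX$. Such an isometry is affine, and hence a diffeomorphism. Let $\Sigma$ be the covariance of $\mu$, and let $\sigma$ be its smallest positive eigenvalue. For $x,u\in\cX$ the vector $x-u$ lies in the range of $\Sigma$. Bounding a second moment from below by a variance, we get
\begin{equation*}
c_\pi(x,Tu)=2\int\big(|x-x'|^2-|u-x'|^2\big)^2d\mu(x')\ge8(x-u)^\top\Sigma(x-u)\ge8\sigma|Tx-Tu|^2 .
\end{equation*}
So $\pi$ is regular, with zero potentials. The problem for $\iota,\iota'$ is the problem on $\cX\times\cX$ with cost $(|\iota x-\iota x'|^2-|\iota'y-\iota'y'|^2)^2$. This cost is $C^K$-close to $\csq$, and the last part of Theorem \ref{thm:main} applies.
\end{proof}

The shape may have any symmetries. For instance, the theorem covers all small perturbations of a round sphere, where every rotation is nearly optimal.

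\subsection{Geodesics}

Let $\alpha,\beta$ be probability measures on $\RR^d,\RR^{d'}$ whose supports have diameter at most one, and let $\pi^*$ be an optimal coupling for $\GW_{2,2}(\alpha,\beta)$. Let $\alpha_t$ be the law of $(\sqrt{1-t}\,u,\sqrt t\,v)$ for $(u,v)\sim\pi^*$. The curve $(\alpha_t)_{0\le t\le1}$ is a geodesic from $\alpha$ to $\beta$ \cite{Stu23}. By passing to the affine span, we may assume that $\alpha$ has covariance $\Sigma\succeq\sigma I$ for some $0<\sigma\le1$.

\begin{theorem}\label{thm:geodesic}
There is a constant $C$, depending only on $d,d',\sigma$, such that
\begin{equation*}
\GW^{(r)}_{2,2}(\alpha_t,\alpha)=\GW_{2,2}(\alpha_t,\alpha)\qquad\text{whenever } 0<t<1 \text{ and } r\ge\frac{C}{1-t}.
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:geodesic}]
Center $\alpha$ and $\beta$, so that they are supported in unit balls. We parametrize $\alpha_t$ by $x=(u,v)$, and take $\mu=\pi^*$, $\nu=\alpha$, and $\cX,\cY$ their supports. Write $D_u=|u-u'|^2$, and define $D_v$ and $D_y$ likewise. The cost is $((1-t)D_u+tD_v-D_y)^2$, and so $L$ is bounded in terms of $d,d'$. Let $G=\GW_{2,2}(\alpha,\beta)^2$. With norms in $L^2(\pi\otimes\pi)$, we have
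\begin{equation*}
F(\pi)=(1-t)\|D_u-D_y\|^2+t\|D_v-D_y\|^2-t(1-t)G .
\end{equation*}
Since $(y,v)$ couples $\alpha$ and $\beta$, we have $\|D_v-D_y\|^2\ge G$, with equality when $y=u$. Thus $\gw=t^2G$ and $\cE(\pi)\ge(1-t)\|D_u-D_y\|^2$.

[\eqref{eq:fit}]: Centering in both variables is an orthogonal projection of $L^2(\pi\otimes\pi)$, and it sends $D_u-D_y$ to $2(\langle y,y'\rangle-\langle u,u'\rangle)$. Project further, in the primed variable, onto the span of the coordinates of $y'$. The result is $2\langle y-B_\pi u,y'\rangle$, where $B_\pi=\Sigma^{-1}\int yu^\top d\pi$. Hence
\begin{equation*}
\|D_u-D_y\|^2\ge4\sigma\int|y-B_\pi u|^2\,d\pi .
\end{equation*}
So \eqref{eq:fit} holds with $T_\pi(u,v)=B_\pi u$, $\varepsilon=0$ and $\gamma=1/(\sigma(1-t))$.

[\eqref{eq:det}]: Partition the unit ball of $\RR^d$ into $N_0=N_0(d,\sigma)$ cells of diameter at most $\sqrt\sigma/4$. Keep the cells of $\alpha$-measure at least $\sigma/(2N_0)$, and let the $A_i$ be their preimages in $\cX$. For a unit vector $p$ we have $\int\langle p,u\rangle^2d\alpha\ge\sigma$, and the discarded cells contribute at most $\sigma/2$. Some kept cell therefore contains a point with $|\langle p,u\rangle|\ge\sqrt{\sigma/2}$, and $|\langle p,u\rangle|\ge\sqrt\sigma/4$ on that whole cell. Take $p$ to be a top right singular vector of $B_\pi-B_{\pi'}$. For any $x_i\in A_i$, we obtain
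\begin{equation*}
\|T_\pi-T_{\pi'}\|_\infty\le\|B_\pi-B_{\pi'}\|_{\mathrm{op}}\le4\sigma^{-1/2}\max_i|T_\pi x_i-T_{\pi'}x_i| .
\end{equation*}
The result follows from Proposition \ref{prop:criterion}.
\end{proof}

\subsection{Rough densities}

Without smoothness and convexity, the optimal maps may be discontinuous, and we do not prove termination. The same method still gives a rate faster than every power of $1/r$.

\begin{theorem}\label{thm:rough}
In either case of Lemma \ref{lem:rank}, suppose that the density of $\mu$ is bounded. Then there is a constant $C=C(\mu,\nu)$ such that, for all $r$,
\begin{equation*}
0\le\gw-\gw^{(r)}\le\gw-\lp_{2r}\le Ce^{-\sqrt r/C}.
\end{equation*}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Fix an integer $J\ge1$, and let $\varepsilon=2^{-J}$. Constants in this proof do not depend on $J$ or $\pi$.

{\em Step 1 (The estimator):} We show that for each $\pi\in\Pi$ there is an estimator of size one with
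\begin{equation}\label{eq:roughvar}
\Var_\pi(U)\le CJ(\cE(\pi)+\varepsilon).
\end{equation}
By Lemma \ref{lem:rank} and compactness, there is $\varepsilon_0>0$ such that the $b$-th singular value of $M=M(\pi)$ is bounded below whenever $\cE(\pi)\le\varepsilon_0$. If $\cE(\pi)>\varepsilon_0$, we take $U=\xi$ and $w=1$. Suppose then that $\cE(\pi)\le\varepsilon_0$.

Up to functions of one variable, $c_\pi(x,y)=-\langle\Phi x,\Psi y\rangle$, where
\begin{equation*}
\text{(i)}\quad\Phi x=4M^\top x,\ \ \Psi y=y;\qquad\text{(ii)}\quad\Phi x=(16M^\top x,4|x|^2),\ \ \Psi y=(y,|y|^2).
\end{equation*}
The measure $\Phi_\#\mu$ has uniformly bounded support and density. To see this in case (ii), split $x=(x',x'')$ along the range of $M$ and its orthogonal complement. The law of $(x',|x''|^2)$ has bounded density because $a-b\ge2$, and replacing $|x''|^2$ with $|x|^2$ preserves volume.

By Brenier's theorem \cite{Bre91}, there is a convex function $\varphi$ on the whole space, with Lipschitz constant at most $\max_\cY|\Psi|$, whose gradient pushes $\Phi_\#\mu$ to $\Psi_\#\nu$. Define $T$ almost everywhere by $\Psi Tx=\nabla\varphi(\Phi x)$, and let $\tau=(\id,T)_\#\mu\in\Pi$. Let $g(x,y)=\varphi(\Phi x)+\varphi^*(\Psi y)-\langle\Phi x,\Psi y\rangle\ge0$. By \eqref{eq:expand} the function $F$ is concave on $\Pi$, and so
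\begin{equation}\label{eq:slack}
\int g\,d\pi=\int c_\pi\,d(\pi-\tau)\le F(\pi)-F(\tau)\le\cE(\pi).
\end{equation}

At points $u$ where $\varphi$ is differentiable, and for $h>0$, set
\begin{equation*}
\omega_h(u):=\sup_{|v|\le h}\big[\varphi(u+v)-\varphi(u)-\langle v,\nabla\varphi(u)\rangle\big].
\end{equation*}
The bracket is convex and non-negative in $v$. With $h'=h\sqrt{b+1}$, the ball of radius $h$ lies in the convex hull of the points $\pm h'e_i$, where $(e_i)$ is the standard basis. Hence
\begin{equation*}
\omega_h(u)\le\sum_i\big[\varphi(u+h'e_i)+\varphi(u-h'e_i)-2\varphi(u)\big].
\end{equation*}
The $i$-th term integrates to at most $2\Lip(\varphi)h'^2$ along each line parallel to $e_i$. Therefore $\int\omega_h(\Phi x)\,d\mu\le Ch^2$.

Let $\Delta:=|\Psi y-\Psi Tx|$, so that $|y-Tx|\le\Delta\le\Delta_0:=\mathrm{diam}\,\Psi(\cY)$. The Fenchel inequality at the points $\Phi x+v$ gives $g\ge h\Delta-\omega_h(\Phi x)$. Put $h_j=2^{-j}\Delta_0$ and
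\begin{equation*}
\Theta(x):=1+\sum_{j=1}^Jh_j^{-2}\omega_{h_j}(\Phi x),\qquad\text{so that}\quad\int\Theta\,d\mu\le CJ .
\end{equation*}
If $\Delta/(2\Theta)\ge h_J$, choose $1\le j\le J$ with $\Delta/(4\Theta)\le h_j\le\Delta/(2\Theta)$. Then $g\ge h_j\Delta-h_j^2\Theta\ge\Delta^2/(8\Theta)$. Otherwise, $\Delta^2/\Theta\le2\Delta_0h_J$. In both cases, $\Delta^2/\Theta\le8g+C\varepsilon$. Now take
\begin{equation*}
w:=\frac{\Theta}{\int\Theta\,d\mu},\qquad U:=s(\tau)+\frac{\xi(x,y)-\xi(x,Tx)}{w(x)} .
\end{equation*}
Both are bounded, and \eqref{eq:unbiased} holds. Moreover, $\Var_\pi(U)\le\int\Delta^2/w\,d\pi\le CJ\int\Delta^2/\Theta\,d\pi$. With \eqref{eq:slack}, this proves \eqref{eq:roughvar}.

{\em Step 2 (Iteration):} Let $v(\bP):=\int c\,d\bP-\gw$. Since $m=2$, the bound in Lemma \ref{lem:rounding} does not involve $R$. Take $k=\lceil CJ\rceil$ with $C$ large, and apply that lemma to $\bP\in\cL_n$, $n\ge3k$, using the estimator for $\pi_\bP$. We obtain a random $\bP'\in\cL_{n-k}$ with
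\begin{equation}\label{eq:iterate}
\EE\,v(\bP')=v(\bP),\qquad0\le\EE\,\cE(\pi_{\bP'})\le v(\bP)+\tfrac12(\cE(\pi_\bP)+\varepsilon).
\end{equation}
We claim that $v(\bP)\ge-2^{-i}\cE(\pi_\bP)-(1-2^{-i})\varepsilon$ whenever $i\ge1$ and $n\ge(i+2)k$. The case $i=1$ is contained in \eqref{eq:iterate}. For the step from $i$ to $i+1$, we may assume $v(\bP)<0$. Then $\EE\,\cE(\pi_{\bP'})\le\frac12(\cE(\pi_\bP)+\varepsilon)$, and the claim follows by applying the induction hypothesis to $\bP'$ and averaging. Taking $i=J$ gives $\lp_n\ge\gw-C2^{-J}$ for $n\ge CJ^2$, which proves the theorem.
\end{proof}

\section{Sample Complexity}\label{sec:sample}

Let $\hat\mu_\ell$ and $\hat\nu_\ell$ be the empirical measures of $\ell$ i.i.d.\ samples from $\mu$ and from $\nu$. For fixed $r$, the value $\gw^{(r)}(\hat\mu_\ell,\hat\nu_\ell)$ is that of a semidefinite program of size polynomial in $\ell$. The consistency result in \cite{TNS25b} concerns its convergence to the relaxed value $\gw^{(r)}(\mu,\nu)$. For regular problems, the limit is the true value.

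\begin{theorem}\label{thm:sample}
Under the hypotheses of Theorem \ref{thm:main}, and in particular in the setting of Theorem \ref{thm:ip}, there are $r$ and $C$ such that, for all $\ell\ge2$,
\begin{equation*}
\EE\big|\gw^{(r)}(\hat\mu_\ell,\hat\nu_\ell)-\gw(\mu,\nu)\big|\le C\cdot\begin{cases}\ell^{-1/2},&d<4,\\ \ell^{-1/2}\log\ell,&d=4,\\ \ell^{-2/d},&d>4.\end{cases}
\end{equation*}
The same bound holds for the linear program $\lp_{2r}(\hat\mu_\ell,\hat\nu_\ell)$.
\end{theorem}

This is the rate proved in \cite{ZGMS24}, for the quadratic cost, for the estimator that solves the non-convex empirical problem exactly.

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Let $\mu',\nu'$ be any probability measures on $\cX,\cY$, and let $\gw'$ and $\cE'$ refer to these marginals. Let $\|\cdot\|_*$ be the norm dual to $C^2$, and set
\begin{equation*}
\varepsilon:=W_2^2(\mu,\mu')+W_2^2(\nu,\nu')+\|\mu-\mu'\|_*+\|\nu-\nu'\|_* .
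\end{equation*}
We show that, for some $n$ and $C$ that do not depend on $\mu',\nu'$,
\begin{equation}\label{eq:deterministic}
\gw-C\varepsilon\le\lp_n(\mu',\nu')\le\gw'\le\gw+C\varepsilon .
\end{equation}
We use the maps $T_\pi$ and the open sets $A_i$ from the proof of Theorem \ref{thm:main}. As $c$ is bounded, we may assume that $\varepsilon$ is small enough that $\mu'(A_i)\ge\mu(A_i)/2$ for all $i$.

Let $\pi\in\Pi(\mu,\nu)$ and $\pi'\in\Pi(\mu',\nu')$ satisfy $W_2^2(\pi,\pi')\le\varepsilon$. By gluing, every coupling of either kind has such a partner. Note that $|s(\pi)-s(\pi')|^2\le\varepsilon$. We claim that
\begin{equation}\label{eq:partner}
|F(\pi')-F(\pi)|\le C\big(\sqrt{\varepsilon\,\cE(\pi)}+\varepsilon\big)\le\tfrac12\cE(\pi)+C\varepsilon .
\end{equation}
If $\pi$ is not good, this follows from $|F(\pi')-F(\pi)|\le C\sqrt\varepsilon$. If $\pi$ is good, write $c_\pi=g+\phi+\psi$ as in Lemma \ref{lem:stability}, and apply \eqref{eq:taylor}. The potentials contribute at most $C\varepsilon$. The function $g$ is bounded in $C^2$, and its differential vanishes on the graph of $T_\pi$. Hence
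\begin{equation*}
|g(z')-g(z)|\le C\big(|y-T_\pi x|\,|z'-z|+|z'-z|^2\big).
\end{equation*}
We integrate this against an optimal coupling of $\pi$ and $\pi'$. The Cauchy-Schwarz inequality and \eqref{eq:fit} then give \eqref{eq:partner}.

Taking $\pi$ optimal in \eqref{eq:partner} gives $\gw'\le\gw+C\varepsilon$. For an arbitrary $\pi'$ with partner $\pi$, it gives $F(\pi')\ge\gw+\frac12\cE(\pi)-C\varepsilon$. Consequently,
\begin{equation*}
|\gw'-\gw|\le C\varepsilon,\qquad\cE(\pi)\le C(\cE'(\pi')+\varepsilon).
\end{equation*}
Choose a partner $\pi$ for each $\pi'$, and set $T_{\pi'}:=T_\pi$. These maps are uniformly Lipschitz, so $\int|y-T_{\pi'}x|^2d\pi'\le C(\cE(\pi)+\varepsilon)$. Thus \eqref{eq:fit} and \eqref{eq:det} hold for $(\mu',\nu')$, with this $\varepsilon$ and with $\gamma,\Lambda,N$ independent of $\mu',\nu'$. Proposition \ref{prop:criterion} proves \eqref{eq:deterministic}.

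It remains to bound $\EE\,\varepsilon$ for empirical measures. The manifolds have covering numbers $O(\eta^{-d})$ at scale $\eta$, and the unit ball of $C^2$ has metric entropy $O(\eta^{-d/2})$ in the sup norm. The dyadic partition estimates of \cite{WB19} bound $\EE\,W_2^2$ by the stated rate, and Dudley's entropy bound \cite{vdVW96} does the same for $\EE\|\cdot\|_*$. The theorem follows from \eqref{eq:sandwich} with $2r\ge n$.
\end{proof}

\section{Concluding Remarks}

We have shown that the continuous moment-SOS hierarchy terminates for smooth polynomial objectives over couplings, provided that the optimal couplings are regular. This hypothesis is automatic for the inner product cost between smooth positive densities on smooth uniformly convex bodies of equal dimension. The same mechanism gives exactness for the quadratic GW distance near every smooth shape and along Euclidean geodesics. In these cases the GW value is the value of a linear program over measures on a finite power of $\cX\times\cY$.

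\subsection{Future directions}

{\bf Irregular couplings and non-smooth costs.} For the quadratic cost between two arbitrary smooth shapes, we have no reason to expect regular optimal couplings (see \cite{DLV22}), and our results do not decide whether the hierarchy terminates. Termination also remains open in the setting of Theorem \ref{thm:rough}, and for costs that are not smooth, such as that of $\GW_{2,1}$.

{\bf The size of the level.} Our levels depend on the instance and may be large. We do not use \eqref{eq:psd}, and so we do not explain why the first level is so often exact in the experiments of \cite{CNKS24}. It would be useful to know how far the semidefinite constraints lower the level at which the hierarchy terminates.

\end{document}
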